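# Estimating Neighborhood Sizes Takes Nearly m/ε² Time Unless Formula Satisfiability Beats Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

All-distances bottom-$k$ sketches estimate the size of every neighborhood in a graph of size $m$, with relative error $\varepsilon$, in $\tilde O(m/\varepsilon^2)$ time. We show that the exponent 2 is optimal for all algorithms, unless the satisfying assignments of a Boolean formula with $n$ variables and size $s$ can be counted in randomized time $2^{(1-\eta)n}s^{O(1)}$ for some $\eta>0$. The bound holds for sparse undirected unweighted graphs, a single radius, and additive error $\varepsilon|V|$. In the hard instances, $1/\varepsilon$ is a small power of $m$. Earlier reductions give only the exponent 1.

Under a stronger hypothesis, on formulas with a $\forall\exists$ prefix, we obtain the same exponent at $\varepsilon=m^{-1/4}$ for reachability counts in acyclic graphs and for closeness centralities in undirected graphs.

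**Keywords:** all-distances sketches, bottom-$k$ sketches, size estimation, conditional lower bounds

## 1. INTRODUCTION

A bottom-$k$ sketch keeps the $k$ items of a set that come first in a random ranking. With $k$ of order $1/\varepsilon^2$, it gives an estimate of the size of the set with relative error $\varepsilon$. Sketches are especially valuable when the sets are too large to list, as with the neighborhoods and reachability sets of a graph. Cohen [12] showed how to estimate all their sizes in $\tilde O(m/\varepsilon^2)$ time. Large-scale systems that propagate sketches along edges have the same dependence on $\varepsilon$ [7], as do sampling algorithms for closeness centrality [11, 18].

Cohen and Kaplan [13] compared the cost of constructing sketches for explicitly and implicitly represented sets. For an explicit list of unit-weight items, a bottom-$k$ sketch costs constant time per item, and $k$ affects only an additive term. For sets represented by a graph, their bounds retain a factor of $k$ on every edge. This raises the question of whether implicit representation forces that factor. The desired output is one number per node, and an algorithm is free to compute it without forming any sketches.

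Existing lower bounds do not settle the question. Bounds of order $1/\varepsilon^2$ are known for storage [20, 22], and for estimating a union of sets that are accessible only through queries [10]. They do not constrain an algorithm that reads the whole graph. Reductions from CNF satisfiability give quadratic lower bounds for *exact* counting of reachable nodes [8] and of neighborhoods [25]. Applied to disjoint instances of size about $1/\varepsilon$, they yield a bound of about $m/\varepsilon$. We know of no earlier time bound for these problems with a larger exponent.

### Our contributions

We close the gap between $1/\varepsilon$ and $1/\varepsilon^2$ for neighborhoods, assuming that exhaustive search has the optimal exponent for formula satisfiability (Hypothesis 2.1). Theorem 5.1 then excludes time $m^{1+o(1)}\varepsilon^{-2+\delta}$ for every $\delta>0$, even with an additive $\mathrm{poly}(1/\varepsilon)$ term. It applies to one radius and to additive error $\varepsilon|V|$, whereas sketches handle all radii with relative error. The graphs are undirected, unweighted and sparse. (In dense graphs, matrix multiplication can speed up searches from many sources [21].)

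We do not assume the Strong Exponential Time Hypothesis, whose refutation was announced in 2026 (see [24]). Our reduction handles arbitrary formulas, including those of size $2^{\Omega(n)}$.

Theorem 6.1 treats reachability counts and closeness centralities. At $\varepsilon=m^{-1/4}$ it gives a lower bound of $m^{3/2-o(1)}$, matching [12] and [11]. It needs a stronger assumption (Hypothesis 2.2), and we do not know whether the first one suffices.

The main proof has three steps. In Section 3 we build a graph whose shortest paths run a long branching program on all of its inputs. The graph is smaller than the total length of these runs by a factor of nearly $k$, since its nodes do not store the input. In Section 4 we recover almost all the outcomes from neighborhood sizes with $\varepsilon$ slightly below $k^{-1/2}$. In Section 5 we choose programs for which the remaining errors can be corrected.

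Several ingredients come from earlier work. Forcing paths through a grid by convexity, and moving in different coordinates in turn, are techniques from lower bounds for shortcuts, distance preservers and spanners [1, 14, 19]. Our use of lattice points on a sphere follows Behrend [6] and Ruzsa and Szemerédi [26]. Reconstruction from noisy counts is due to Dinur and Nissim [16], and was applied to the space optimality of sampling in [22]. Self-correction of polynomials is from [5, 23], and was used for fine-grained hardness in [3]. The new component is the graph of Section 3. It shares edges among many long computations while arranging that all their outcomes are decided at the same radius.

## 2. PRELIMINARIES

We write $[t]=\{0,\dots,t-1\}$, and $|v|$ for the Euclidean norm of a vector. The *size* $m$ of a graph is its number of nodes plus edges. The neighborhood $B_\rho(v)$ consists of the nodes within distance $\rho$ of $v$.

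Algorithms are randomized and run on a word RAM. An estimation algorithm must meet its error bound at each node with probability at least $2/3$. By taking medians of $O(\log m)$ runs, we may assume that all estimates meet the bound with probability $1-m^{-c}$, for any constant $c$.

**Hypotheses.** Formulas use AND, OR and NOT gates and may have any depth. Their size is denoted by $s$.

**Hypothesis 2.1.** *There is no $\eta>0$ for which satisfiability of formulas on $n$ variables can be decided in time $2^{(1-\eta)n}s^{O(1)}$.*

Assumptions of this kind were advocated by Abboud et al. [2]. Hypothesis 2.1 follows from the corresponding statement for CNF formulas of unbounded width [15], which the recent fixed-width algorithms leave open [24].

**Hypothesis 2.2.** *There is no $\eta>0$ for which sentences $\forall z\in\{0,1\}^{2n}\ \exists t\in\{0,1\}^n\ \varphi(z,t)$, where $\varphi$ is a formula, can be decided in time $2^{(3-\eta)n}s^{O(1)}$.*

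This is a formula analogue of the $\forall\forall\exists$-OV hypothesis of Bringmann and Chaudhury [9]. It implies Hypothesis 2.1 and is used only in Section 6.

**Programs.** A *program* of length $L$ and width $w$ has states $[w]$ and starts in state 0. Instruction $\ell\in[L]$ reads the input bit $b$ at a fixed position and replaces the state $q$ by $f_\ell(q,b)$. The program accepts if it ends in state 1. By the theorems of Spira [27] and Barrington [4], a formula of size $s$ can be converted in polynomial time to an equivalent program of width 5 and length $s^{O(1)}$.

**Tests.** Let $S$ be a set whose size $K$ is a power of two. Let $F$ be the $K\times K$ Walsh–Hadamard matrix, with columns indexed by $S$. The *tests* on $S$ are the $2K$ sets $T_j^{\pm}=\{a: F_{ja}=\pm1\}$. One of them is $S$ itself. The next lemma is the Hadamard form of reconstruction, due to Dwork and Yekhanin [17], with an unknown offset.

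**Lemma 2.3.** *Let $Z\subseteq S$ and $\beta\in\mathbb R$ be unknown. Suppose that for every test $T$ we are given a number $y(T)$ within $\sigma$ of $\beta+|T\setminus Z|$. In $\tilde O(K)$ time we can compute a set that differs from $Z$ in at most $16\sigma^2$ elements.*

PROOF. Let $u$ be the indicator vector of $S\setminus Z$, and put $b_j=y(T_j^+)-y(T_j^-)$. Each coordinate of $b-Fu$ has absolute value at most $2\sigma$. Compute $\hat u=F^{\top}b/K$ by the fast transform. Then $|\hat u-u|^2=|b-Fu|^2/K\le4\sigma^2$. Round each coordinate of $\hat u$ to the nearer of 0 and 1. Every coordinate that is rounded incorrectly contributes at least $1/4$ to $|\hat u-u|^2$. □

## 3. RUNNING PROGRAMS ALONG SHORTEST PATHS

Let $D\ge32$ be a constant power of two, and let $r$ be a sufficiently large power of two. Hidden constants may depend on $D$. Set
$$k=r^D,\qquad X=kr.$$
Vectors in $[r]^D$ have at most $Dr^2$ different squared norms. We can therefore fix a set $E\subseteq[r]^D$ of exactly $k/(Dr^2)$ vectors with a common squared norm $R$.

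Let $\Pi$ be a program of length $k$ and width $w\le r$ whose input is a triple
$$(e,x,a)\in E\times[X]^D\times[r]^D.$$
Here $e$ is encoded by its index in $E$, and $x$ and $a$ by their coordinates in binary. The triples correspond to all strings of $\log_2N$ bits, where
$$N=\frac{k^2X^D}{Dr^2}=\frac{r^{D^2+3D-2}}{D}.$$
Running $\Pi$ separately on every input takes $Nk$ steps.

### 3.1 The graph

We define an undirected layered graph $H$ with positive integer edge lengths. Edges join consecutive layers, and the edges between two consecutive layers form a *step*. Put
$$\lambda=2X,\qquad W=9kr^3,\qquad \Lambda=4DW,\qquad \rho_0=2D\Lambda+kDr^2-2\lambda R.$$

**Entry steps.** The first layer consists of the *sources* $(c,x)$, where $c\in\{-r+1,\dots,r-1\}^D$ and $x\in[X]^D$. We call $c$ the *center* of the source. After $j$ entry steps, the nodes have the form $(e_1,\dots,e_j,c_{j+1},\dots,c_D;x)$. For $j=1,\dots,D$, step $j$ replaces $c_j$ by any $e_j\in[r]$, along an edge of length
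$$\Lambda+2\lambda c_je_j+2x_j(c_j+e_j).$$
After step $D$ we keep only the nodes with $e\in E$, and rename them $(e,x,0)$.

**Simulation steps.** Next come $kD$ steps, indexed by the pairs $(\ell,j)\in[k]\times\{1,\dots,D\}$ in lexicographic order. The nodes of each new layer are the triples $(e,y,q)\in E\times[2X]^D\times[w]$. In step $(\ell,j)$, the node $(e,y,q)$ has one forward edge for every $v\in[r]$ with $y_j+v<2X$. This edge preserves $e$, adds $v$ to $y_j$, and has length $r^2+v^2$.

Instruction $\ell$ is executed in exactly one step $(\ell,j)$. If it reads a bit of $x_j$ or $a_j$, we use that $j$. If it reads a bit of $e$, we use $j=1$. In this step the edge changes the state to $f_\ell(q,b)$, where $b$ is obtained from $e$ or from the presumed values
$$a_j=v,\qquad x_j=(y_j-\ell v)\bmod X.$$
The other steps preserve the state. After the last simulation step we keep only the nodes with $q=1$, and rename them $(e,y)$.

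**Exit steps.** There are $D$ final steps. The $j$th replaces the pair $(e_j,y_j)$ by any $a_j\in[r]$, along an edge of length
$$\Lambda-2\lambda a_je_j-2a_jy_j+ka_j^2.$$
The last layer consists of the $k$ *sinks* $a\in[r]^D$.

We call the entry and exit edges *long*. Their lengths lie between $\Lambda-W$ and $\Lambda+W$.

**Lemma 3.1.** *The number of nodes of $H$ and the sum of its edge lengths are $O(k^2X^Dr^4)$.*

PROOF. Each of the $2D$ long steps involves $O(kX^D)$ nodes and $O(kX^Dr)$ edges, each of length $O(kr^3)$. Each of the $kD$ simulation steps involves $O(kX^Dw/r^2)$ nodes and $O(kX^Dw/r)$ edges, each of length at most $2r^2$. □

### 3.2 Distances from sources to sinks

**Lemma 3.2.** *Let $(c,x)$ be a source and $a$ a sink such that $e^*=a-c$ belongs to $E$. Their distance in $H$ is at least $\rho_0$, with equality if and only if $\Pi$ accepts $(e^*,x,a)$.*

PROOF. A path from a source to a sink crosses every step an odd number of times. Since
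$$(2D+2)(\Lambda-W)\ge 2D\Lambda+4DW>\rho_0, \tag{1}$$
a path of length at most $\rho_0$ crosses each long step exactly once. It suffices to consider paths with this property. Such a path goes directly to some node $(e,x,0)$, moves within the simulation layers to some node $(e,y)$, and then goes directly to $a$. Its first and last parts have lengths
$$D\Lambda+2\lambda\langle c,e\rangle+2\langle x,c+e\rangle
\quad\text{and}\quad
D\Lambda-2\lambda\langle a,e\rangle-2\langle a,y\rangle+k|a|^2. \tag{2}$$

To bound the middle part, give a simulation node with position $y'$ the potential $2\langle a,y'\rangle+\sum(r^2-a_j^2)$, where the sum is over the steps $(\ell,j)$ that precede its layer. A forward edge of step $(\ell,j)$ with value $v$ raises the potential by $r^2-a_j^2+2a_jv>0$. Its length exceeds this increase by $(v-a_j)^2$. A backward traversal has positive length and lowers the potential. The middle part therefore has length at least
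$$2\langle a,y-x\rangle+kDr^2-k|a|^2. \tag{3}$$
Equality holds exactly when it only moves forward and uses $v=a_j$ in every step $(\ell,j)$.

Add (2) and (3), and use $-2\langle e^*,e\rangle=|e-e^*|^2-2R$. The total length is at least
$$\rho_0+\lambda|e-e^*|^2+2\langle x,e-e^*\rangle\ \ge\ \rho_0+2|e-e^*|^2.$$
The inequality holds because $e-e^*$ is integral, so $|\langle x,e-e^*\rangle|\le(X-1)|e-e^*|^2$.

Thus the length is at least $\rho_0$, and it equals $\rho_0$ exactly when $e=e^*$ and (3) is tight. On the route that makes (3) tight, $y_j=x_j+\ell a_j$ just before step $(\ell,j)$. All positions stay in $[2X]^D$, and all presumed values are correct. The states along this route are therefore those of $\Pi$ on $(e^*,x,a)$. Its last simulation node is present in $H$ if and only if $\Pi$ accepts. □

## 4. RECOVERING OUTCOMES FROM NEIGHBORHOOD SIZES

### 4.1 Attaching the tests

We obtain an unweighted graph $G$ by subdividing the edges of $H$ into unit edges and making three additions.

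- For every center $c$ and every test $T$ on the set of sinks, add a *test node* $\tau(c,T)$. Join it to each sink of $T$ by a private path of length $\rho_0$.
- For every source $u=(c,x)$ and every test $T$, add a *query node* $(u,T)$ adjacent to $u$ and to $\tau(c,T)$.
- Attach $M=kX^Dr^4$ *leaves* to every sink.

The private paths have total length $O(k^3\rho_0)=O(k^4r^3)$, and there are $O(k^2X^D)$ query nodes. By Lemma 3.1, the numbers of nodes and of edges of $G$ are both $\Theta(kM)=\Theta(Nr^6)$. Set $\rho=\rho_0+2$.

**Lemma 4.1.** *For each source $u=(c,x)$ there are a number $\beta_u$ and a set of sinks $Z_u$ with the following properties.*

1. *For every test $T$, the size of $B_\rho((u,T))$ is within $M$ of $\beta_u+M|T\setminus Z_u|$.*
2. *A sink $a$ with $a-c\in E$ belongs to $Z_u$ if and only if $\Pi$ accepts $(a-c,x,a)$.*

PROOF. Let $U$ be the union of $B_{\rho-1}(u)$ and the sets $B_{\rho-3}(u')$ over all sources $u'$ with center $c$. The set $U$ does not depend on $T$, and it contains all or none of the leaves of each sink. Put $\beta_u=|U|$, and let $Z_u$ be the set of sinks whose leaves lie in $U$.

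The query node $(u,T)$ is adjacent to $u$ and within distance 3 of every such $u'$. Its neighborhood thus contains $U$. It also contains the leaves of all sinks in $T$.

Conversely, consider a shortest path of length at most $\rho$ from $(u,T)$ that ends outside $U$. Its first edge cannot lead to $u$, so it leads to $\tau(c,T)$. The path cannot stop there or at an adjacent query node, since these nodes lie in $B_3(u)$. Nor can it continue through a query node to a source $u'$. It therefore enters a private path of $\tau(c,T)$, and ends on that path or at a neighbor of its sink.

Each sink has $O(rX+k^2)=O(k^2)$ neighbors other than its leaves. So apart from the leaves of sinks in $T$, there are $O(k\rho_0+k^3)$ possible endpoints, which is at most $M$ for large $r$. This proves Part 1.

For Part 2, let $u'$ have center $c$, and consider a simple path in $G$ from $u'$ to $a$ of length at most $\rho_0$. It cannot use a private path, because it would have to traverse all of it and at least one other edge. Regard the query and test nodes as members of the first layer. By (1), the path leaves this layer exactly once, and it does so from a source with center $c$. From there it lies in the subdivision of $H$, and Lemma 3.2 shows that this portion has length at least $\rho_0$. Hence this portion is the entire path.

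It follows that $\mathrm{dist}_G(u',a)\ge\rho_0$, with equality exactly when $\mathrm{dist}_H(u',a)=\rho_0$. The leaves of $a$ therefore lie in none of the sets $B_{\rho-3}(u')$. They lie in $B_{\rho-1}(u)$ exactly when $\mathrm{dist}_H(u,a)=\rho_0$. Now apply Lemma 3.2. □

### 4.2 Evaluating a program on almost all inputs

Given $0<\delta\le1$, we now fix $D$ to be the least power of two that is at least $24/\delta$, and put $\gamma=1/(2D^2)$.

**Lemma 4.2.** *Suppose that all neighborhood sizes of a given radius can be estimated with additive error $\varepsilon|V|$ in time $O(m^{1+\gamma}\varepsilon^{-2+\delta})$. Then for any program $\Pi$ as in Section 3, we can compute in $\tilde O(Nk/r)$ time a table that, with high probability, gives the outcome of $\Pi$ on all but $O(N/r^2)$ inputs.*

PROOF. Construct $G$ and run the algorithm with radius $\rho$ and
$$\varepsilon=k^{-1/2}r^{-2}.$$
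For each source $u$, divide the estimates at its query nodes by $M$. By Lemma 4.1, we can apply Lemma 2.3 with
$$\sigma=\varepsilon|V|/M+1=O(\sqrt k/r^2).$$
This recovers $Z_u$ with $O(k/r^4)$ errors. Over all $O(kX^D)$ sources, the number of errors is $O(k^2X^D/r^4)=O(N/r^2)$.

For the input $(e,x,a)$, report whether $a$ belongs to the set recovered for the source $(a-e,x)$. Different inputs use different source–sink pairs, so the table has $O(N/r^2)$ errors.

We have $m=\Theta(Nr^6)=\Theta(r^{D^2+3D+4})$, and hence $m^\gamma=O(r)$. Also,
$$\varepsilon^{-2+\delta}\le kr^4\cdot k^{-\delta/2}\le kr^{-8}.$$
Each run of the algorithm therefore takes $O(Nr^6\cdot r\cdot kr^{-8})=O(Nk/r)$ time. Constructing $G$ and decoding take $\tilde O(m)$ time, which is smaller. □

These calls have $m=O(|V|)$. They also have $1/\varepsilon\le r^D\le m^{1/D}\le m^\delta$.

## 5. THE LOWER BOUND FOR NEIGHBORHOODS

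A table with a few errors could miss the only satisfying assignment of a formula. We therefore tabulate a polynomial of low degree, whose table can be corrected.

**Theorem 5.1.** *For every $0<\delta\le1$ there are $\gamma,\eta>0$ for which the following holds. Suppose that an algorithm, given an undirected unweighted graph, a radius $\rho$ and $\varepsilon>0$, estimates $|B_\rho(v)|$ for every node $v$ with additive error $\varepsilon|V|$ in time*
$$O(m^{1+\gamma}\varepsilon^{-2+\delta}).$$
*Then the satisfying assignments of a formula with $n$ variables and size $s$ can be counted in randomized time $2^{(1-\eta)n}s^{O(1)}$, and so Hypothesis 2.1 fails. It suffices that the algorithm works when $m=O(|V|)$ and $\varepsilon\ge m^{-\delta}$.*

PROOF. Take $D$ and $\gamma$ as in Section 4.2, and define the constants
$$g=8(D^2+3D-2)-1,\qquad J=g+8D-1.$$
Adding fewer than $J$ dummy variables multiplies the count by a known factor, so we may assume that $n=Jh$ for a large integer $h$. Set $r=2^{8h}$ and $\mu=\lfloor h/(2g)\rfloor$. Then
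$$N=2^{(g+1)h}/D,\qquad k=2^{8Dh},\qquad Nk/r\le2^{n-6h}. \tag{4}$$

Convert the formula to a program of width 5 and length $L=s^{O(1)}$. If $L>2^{\mu-2}$, exhaustive search already takes $2^{n-\mu}s^{O(1)}$ time. Assume from now on that $L\le2^{\mu-2}$.

*The polynomial.* Split an assignment into a part $z\in[2^h]^g$, viewed as $g$ blocks of $h$ bits, and a part $t$ of $(8D-1)h$ bits. Let $p$ be a prime between $2^{h+\mu-1}$ and $2^{h+\mu}$. For $j\in[h]$, let $\chi_j$ be the univariate polynomial over $\mathbb F_p$, of degree less than $2^h$, that returns bit $j$ of each element of $[2^h]$.

Let $A_\ell^0$ and $A_\ell^1$ be the $5\times5$ transition matrices of instruction $\ell$ of the width-5 program. For $\xi\in\mathbb F_p^g$, put $b_\ell(\xi,t)=\chi_j(\xi_i)$ if this instruction reads bit $j$ of block $i$. If it reads a bit of $t$, let $b_\ell(\xi,t)$ be that bit. Define
$$P(\xi)=\sum_t\left[\prod_{\ell=0}^{L-1}\Big((1-b_\ell(\xi,t))A_\ell^0+b_\ell(\xi,t)A_\ell^1\Big)\right]_{0,1}.$$
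The degree of $P$ is at most $\Delta=L(2^h-1)$, and $\Delta+1<p$. For $z\in[2^h]^g$, the value $P(z)$ is the number of satisfying assignments that extend $z$, modulo $p$.

*Computing one bit of $P$ by a program.* The point $\xi$ occupies $g(h+\mu)\le\log_2N$ input bits. The remaining input bits are ignored. The program loops over $t$ and $\ell$. Both loops are unrolled, so their counters are not part of the state.

The state holds a row vector in $\mathbb F_p^5$, a running sum, and a buffer for one coordinate of $\xi$. For each pair $(t,\ell)$, the program reads the required coordinate, if any, into the buffer and multiplies the vector by the corresponding matrix. At the end of each product it updates the sum and resets the vector. A last instruction moves to state 0 or 1 according to the requested bit of the sum.

The state uses $7(h+\mu)\le8h$ bits, so the width is at most $r$. The length is $O(2^{(8D-1)h}Lh)$, which is at most $k$, and we pad it to $k$. The transition tables can be written in $O(kr^2)$ time.

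Apply Lemma 4.2 to each of the $h+\mu$ output bits, and keep the entries whose ignored input bits are zero. We obtain a table $\tilde P$ that differs from $P$ at $O(hN/r^2)$ points. Since $p^g\ge2^{gh}\ge N/2^h$, these points form an $O(h2^{-15h})$ fraction of $\mathbb F_p^g$.

*Correcting the table.* For each $z\in[2^h]^g$, choose $\zeta\in\mathbb F_p^g$ uniformly. Interpolate a polynomial in $i$ of degree at most $\Delta$ through the values $\tilde P(z+i\zeta)$, for $i=1,\dots,\Delta+1$, and evaluate it at $i=0$. Each queried point is uniform, and $\Delta+1\le2^{2h}$. The result therefore equals $P(z)$ with probability $1-O(h2^{-13h})$. A majority of $O(n)$ trials is correct for all $z$ with high probability. The interpolation coefficients are computed once, so this stage takes $2^{(g+2)h}n^{O(1)}$ time, which is below the bound in (4).

Repeat the computation for $8D$ distinct primes in the stated interval, found by a sieve. Their product exceeds the number of choices of $t$. The Chinese remainder theorem thus gives the exact count for each $z$, and we add these counts. By (4), the total time is $2^{n-6h}n^{O(1)}+s^{O(1)}$. Any positive $\eta<1/(2gJ)$ covers both this case and the case of exhaustive search. □

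The restriction $\varepsilon\ge m^{-\delta}$ also handles an additive term $\varepsilon^{-c}$ in the running time. After decreasing $\delta$ to at most $1/c$, that term is at most $m$.

## 6. REACHABILITY AND CLOSENESS

Lemma 3.2 uses distances to enforce a long computation. With reachability alone we enforce only short computations, and we place many of them in parallel. This computes an existential quantifier, and we deal with errors by verifying witnesses.

The closeness centrality of a node is inversely proportional to the sum of its distances to all nodes. We state the result in terms of this sum.

**Theorem 6.1.** *Suppose that for some $\delta>0$, one of the following quantities can be estimated for all nodes with relative error $\varepsilon=m^{-1/4}$ in time $O(m^{3/2-\delta})$:*

1. *the number of reachable nodes in a directed acyclic graph;*
2. *the sum of distances in a connected undirected unweighted graph.*

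*Then Hypothesis 2.2 fails.*

We may assume that $\delta\le1/2$. Fix an integer $D\ge8/\delta$. Given a sentence $\forall z\,\exists t\ \varphi(z,t)$, add dummy variables so that $D$ divides $n$. Put $r=2^{n/D}$ and $k=r^D=2^n$, and write $z=(x,a)\in[r]^D\times[r]^D$.

Convert $\varphi$ to a width-5 program whose length $L$ is a power of two. If $(2L)^D>r^{1/4}$, then $s=2^{\Omega(n)}$, and exhaustive search is fast enough. Otherwise,
$$K:=(2Lr)^D\le kr^{1/4}.$$

### 6.1 Deciding almost all existential statements

**Lemma 6.2.** *Under either assumption of Theorem 6.1, given $Y\subseteq\{0,1\}^n$, we can compute in $\tilde O(k^3/r)$ time a table of the predicate "$\exists t\in Y\ \varphi(z,t)$" that, with high probability, is wrong for only $O(k^2/r^{3/2})$ values of $z$.*

PROOF. We use a separate graph for each $R\in[Dr^2]$. It handles the inputs $(x,a)$ with $|a|^2=R$. Its sources are the points of $[r]^D$, and its sinks are the $K$ points of $[2Lr]^D$.

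For each $t\in Y$, construct a layered block with nodes $(y,q,\kappa)\in[2Lr]^D\times[5]\times[R+1]$ and steps $(\ell,j)\in[L]\times\{1,\dots,D\}$. A directed edge of step $(\ell,j)$ chooses $v\in[r]$, adds $v$ to $y_j$, and adds $v^2$ to $\kappa$, provided that both stay in range. When $j=D$, the edge exists only if the new $\kappa$ equals $R$, and it resets $\kappa$ to zero. The state $q$ is updated as in Section 3.1, using the fixed $t$ and the presumed values $a_j=v$ and $x_j=(y_j-\ell v)\bmod r$.

Join each source $x$ to the node $(x,0,0)$ in the first layer of every block. Join the node $(y,1,0)$ in the last layer of every block to the sink $y$. Delete the block nodes that no source reaches. Every path from a source to a sink has $d=LD+2$ edges.

A path from $x$ to $x+La$ chooses vectors $v_0,\dots,v_{L-1}$ of squared norm $R$ whose sum is $La$. If $|a|^2=R$, then
$$\sum_\ell|v_\ell-a|^2=2LR-2\langle La,a\rangle=0.$$
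All the vectors thus equal $a$, and the path simulates the program correctly. Conversely, every accepting run with $t\in Y$ gives such a path. Let $Z_x$ be the set of sinks reachable from $x$. We have shown that $x+La\in Z_x$ if and only if $\varphi((x,a),t)$ holds for some $t\in Y$.

For every test $T$ on the sinks, add a test node with a private directed path of length $d$ to each sink of $T$. For every source $x$ and test $T$, add a query node $(x,T)$ with edges to $x$ and to that test node. Give each sink edges to $M=Kr^8$ new leaves. The blocks have total size $O(kKLr^3)$. Thus $K^2r^8\le m=O(K^2r^8)$, and $\varepsilon\le K^{-1/2}r^{-2}$. Writing $\mathrm{Reach}(v)$ for the set of nodes reachable from $v$, including $v$, we have
$$|\mathrm{Reach}((x,T))|=2+|\mathrm{Reach}(x)|+(d-1)|T|+(M+1)|T\setminus Z_x|. \tag{5}$$

For sums of distances, ignore the directions. Put the query nodes at level $-1$, and the sources and test nodes at level 0. Every directed edge then increases the level by one. A query node is within distance 3 of every node at level 0, and every node at a higher level is reachable from level 0. In particular, the graph is connected.

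The distance from a query node to a node $v$ at level $i\ge0$ is $i+1$ if $v$ is reachable from it. Otherwise the distance is at most $i+3$ by the preceding observation, and at least $i+3$ by parity. Two query nodes are at distance 2 if they share a source or a test, and at distance 4 otherwise. Consequently,
$$\sum_v\mathrm{dist}((x,T),v)=C-2|\mathrm{Reach}((x,T))|, \tag{6}$$
where $C$ is the same for all query nodes. This sum is at most $(d+4)m$.

By (5) and (6), either algorithm lets us apply Lemma 2.3 to $Z_x$ with
$$\sigma=O\big((\varepsilon dm+dK)/M\big)=O(d\sqrt K/r^2).$$
Since $d^2=O(r^{1/4})$, each source has $O(d^2K/r^4)=O(k/r^{7/2})$ errors. Summing over the $k$ sources and the $Dr^2$ values of $R$ gives the error bound. The total time is
$$\tilde O\big(r^2(k^2r^{17/2})^{3/2-\delta}\big)\le\tilde O(k^3r^{15-2\delta D})\le\tilde O(k^3/r).\qquad\square$$

### 6.2 Verifying witnesses

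PROOF OF THEOREM 6.1. We isolate witnesses by random sampling, as in [28]. For each $i=1,\dots,n+1$, draw $O(n)$ sets $Y$, including each $t$ independently with probability $2^{-i}$. If $z$ has a witness, then for some $i$ the expected number of its witnesses in $Y$ lies in $(1/4,1/2]$. Such a set contains exactly one witness with probability at least $1/8$. With high probability, every $z$ that has a witness therefore has a unique witness in one of the sets drawn.

For each set $Y$ and each bit position $j$, apply Lemma 6.2 to $\{t\in Y:t_j=1\}$. For a given $z$, the $n$ answers form a candidate $t$, which we check by evaluating $\varphi$. If $Y$ contains a unique witness for $z$ and these answers are correct, the candidate is that witness.

There are $O(n^3)$ tables in total. Hence at most $O(n^3k^2/r^{3/2})$ values of $z$ have a witness but receive no verified one. For large $n$, this number is at most $k^2/r$.

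If more than $k^2/r$ values of $z$ lack a verified witness, we report that the sentence is false. Otherwise we try all $k$ choices of $t$ for each of them and decide the sentence. The running time is $(k^3/r)(ns)^{O(1)}=2^{(3-1/D)n}(ns)^{O(1)}$. Together with the case handled by exhaustive search, this refutes Hypothesis 2.2. □

## 7. REFERENCES

[1] A. Abboud and G. Bodwin. The 4/3 additive spanner exponent is tight. *J. ACM*, 64(4), 2017.

[2] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends. In *STOC*, 2016.

[3] M. Ball, A. Rosen, M. Sabin, and P. N. Vasudevan. Average-case fine-grained hardness. In *STOC*, 2017.

[4] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.*, 38, 1989.

[5] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *STACS*, 1990.

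[6] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.*, 32, 1946.

[7] P. Boldi, M. Rosa, and S. Vigna. HyperANF: Approximating the neighbourhood function of very large graphs on a budget. In *WWW*, 2011.

[8] M. Borassi. A note on the complexity of computing the number of reachable vertices in a digraph. arXiv:1602.02129, 2016.

[9] K. Bringmann and B. R. Chaudhury. Polyline simplification has cubic complexity. arXiv:1810.00621, 2018.

[10] K. Bringmann, K. G. Larsen, A. Nusser, E. Rotenberg, and Y. Wang. Approximating Klee's measure problem and a lower bound for union volume estimation. In *SoCG*, 2025.

[11] S. Chechik, E. Cohen, and H. Kaplan. Average distance queries through weighted samples in graphs and metric spaces. In *APPROX/RANDOM*, 2015.

[12] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.*, 55, 1997.

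[13] E. Cohen and H. Kaplan. Summarizing data using bottom-k sketches. In *PODC*, 2007.

[14] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.*, 20, 2006.

[15] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 12, 2016.

[16] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[17] C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 2008.

[18] D. Eppstein and J. Wang. Fast approximation of centrality. In *SODA*, 2001.

[19] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

[20] P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. In *FOCS*, 2003.

[21] S. Kogan and M. Parter. Multi-source reachability in near-optimal time. arXiv:2606.25612, 2026.

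[22] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

[23] R. J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, DIMACS Series 2, 1991.

[24] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[25] L. Roditty and V. Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. In *STOC*, 2013.

[26] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

[27] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proc. 4th Hawaii Symposium on System Sciences*, 1971.

[28] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.
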